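# Dense balanced networks of noiseless threshold units freeze when self-connections are rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of correlations in binary networks compute the statistics of a fluctuating stationary state. We determine when such a state exists in the ensemble studied by Dahmen, Bos and Helias. It has hard thresholds, asynchronous updates, no external noise, and dense random connections with the same fixed in-degrees for all units. We assume that excitatory units are the majority, that inhibition dominates, and that the threshold keeps the mean activity away from zero and one. For a large number $N$ of units, the answer is decided by the diagonal of the connectivity. If self-connections are less probable than other connections, in particular if they are absent, then with high probability every attractor has bounded Hamming diameter. The fluctuating state is a transient of duration $e^{\Theta(N)}$, and there are $e^{\Theta(\sqrt N)}$ fixed points, with an exponent given by the population feedback. If self-connections are at least as probable as other connections, the stationary state is unique and its flip rate is proportional to $N$.

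## I. Introduction

Random networks of excitatory and inhibitory threshold units are the standard model of self-generated irregular activity in cortex [1]. Inhibition cancels the mean excitation, and the remaining fluctuations keep the units switching. Since the couplings are asymmetric, there is no Gibbs distribution, and correlations are computed from the stationary moment equations instead [2, 3].

Dahmen, Bos and Helias [4] carried this program to individual pairs of units in one realization of the couplings. They close the moment equations by a cumulant expansion and map the fluctuations to Ornstein–Uhlenbeck processes. A distinctive feature of their theory is that it admits hard thresholds without external noise, and it agrees well with simulations of this case. It is natural to hope that further cumulants would yield the stationary statistics to any accuracy.

With hard thresholds, however, the Markov chain need not be irreducible, so the existence of a fluctuating stationary state is an assumption. Long irregular transients are known in other neural models from simulations and approximate theories [5–7]. Fixed points of asymmetric networks have been counted on average [8–10]. Neither kind of result settles the question, because fixed points can coexist with a fluctuating attractor that never visits them.

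Here we control all attractors of large networks from the ensemble of Ref. [4]. Without self-connections, none of them fluctuates extensively. No improvement of the closure can therefore turn the fluctuating solution into a stationary law of these networks. It can at best describe a transient, whose duration we bound from both sides. The conclusion reverses exactly when self-connections become as probable as other connections.

The proof uses the excitatory population as a lever. Wherever activity persists, a suitable order of updates starts an excitatory avalanche, and a bounded number of avalanches steers the network to any prescribed fixed point.

## II. Stationary states of the excitatory-inhibitory network

Each of $N$ units $n_k\in\{0,1\}$ is updated at the times of an independent Poisson process of rate one. It then takes the value of its output $F_k(\mathbf n)$, where

$$F_k(x)=H(h_k(x)-\theta),\qquad h_k(x)=\sum_j a_{kj}J_jx_j, \tag{1}$$

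and $H(s)=1$ for $s\ge0$ and $0$ otherwise. The weight is $J_j=1$ in the excitatory population $E$ and $J_j=-g$ in the inhibitory population $I$.

The rows of the zero-one matrix $A=(a_{kj})$ are independent. In row $k$, the self-connection $a_{kk}$ equals one with probability $r\in[0,1]$. Given $a_{kk}$, the row is uniform among those with exactly $K_E=pN_E$ excitatory and $K_I=pN_I$ inhibitory inputs. Thus $r=0$ forbids self-connections, and $r=p$ treats them like all others.

With $\bar J=K_E-gK_I$, we assume throughout that

$$N_E=\gamma N_I,\quad 1<\gamma<g,\quad 0<p<1,\quad \theta=m\bar J+O(\sqrt N),\quad 0<m<1. \tag{2}$$

The parameters $\gamma,g,p,m,r$ are fixed, and $N\to\infty$ through sizes with integer in-degrees. Dividing weights and threshold by $\sqrt N$ leaves the dynamics unchanged and gives the usual balanced scaling, with mean activity $m$. Ref. [4] uses $\gamma=4$, $g=6$ and $p=0.2$.

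Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(m)$. The input variance at fixed population activities, the susceptibility and the population feedback are

$$\sigma^2=(1-p)m(1-m)(K_E+g^2K_I),\qquad S=\frac{\varphi(z)}{\sigma},\qquad w=S\bar J. \tag{3}$$

The number $w$ is the eigenvalue of the effective connectivity $(Sa_{kj}J_j)$ on the uniform mode. It is negative and of order $\sqrt N$.

Unit $k$ is *unstable* in state $x$ if $F_k(x)\ne x_k$. The number $U(x)$ of unstable units is the total flip rate, and fixed points have $U=0$. An *attractor* is a minimal nonempty set of states that the dynamics cannot leave. Each attractor carries one ergodic distribution, and all stationary distributions are mixtures of these. We write $d$ for Hamming distance and $c_{kk}(t)$ for the stationary autocovariance at lag $t$.

**Theorem.** *Under (2) there are constants $\delta,c,C,D>0$ such that the following hold with probability tending to one.*

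*(a) Let $r<p$. Every attractor has diameter at most $D$. Consequently, every stationary distribution satisfies*

$$\sum_k\,[c_{kk}(0)-c_{kk}(t)]\le D/2\quad\text{for all }t,$$

*and every ergodic one satisfies $\sum_kc_{kk}(0)\le D/2$. The number $Z$ of fixed points obeys*

$$\ln Z=(1+o(1))\,(1-r/p)\,|w|.$$

*(b) Let $r<p$. If the initial state is independent of $A$, then $U(\mathbf n(t))>\delta N$ for all $t\le e^{cN}$. From any initial state, the expected total time during which $U>N^{3/4}$ is at most $e^{CN}$.*

*(c) Let $r\ge p$. There is no fixed point, the stationary distribution is unique, and it gives mass at most $e^{-cN}$ to states with $U\le\delta N$.*

The probability refers to $A$, and in the first claim of (b) also to the dynamics. We abbreviate "with probability tending to one" by whp. The constants $c,C$ may change from line to line, and $\mathcal H$ denotes binary entropy in nats.

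## III. Counting fixed and nearly fixed states

Define the *drive* $u(x)=p\sum_jJ_jx_j-\theta$. Appendix A shows that $\|A-p\mathbf 1\mathbf 1^T\|\le C\sqrt N$ except with probability $e^{-4N}$. On this event, for all states $x$ and all $s>0$,

$$\#\{k:|h_k(x)-\theta-u(x)|\ge s\}\le CN^2/s^2. \tag{4}$$

### Comparison with identically distributed rows

Let $\mathbb P_0$ be the ensemble with $r=p$, whose rows are identically distributed. A tuple of at most four states divides $E$ and $I$ into at most 32 *cells*, according to the values of the states. The list of cell sizes is the *type* of the tuple, and there are polynomially many types. Under $\mathbb P_0$, the outputs on the tuple are independent across units, with a common law that depends only on the type.

Let $Y_{kG}$ count the inputs of unit $k$ from cell $G$, and put $\chi=(r-p)/(p(1-p))$. Row $k$ has density $1+\chi(a_{kk}-p)$ relative to $\mathbb P_0$. By symmetry within cells, its counts have density

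$$1+\chi\,\big(Y_{kG}/|G|-p\big),\qquad G\ni k. \tag{5}$$

The product of these densities is at most $\exp\big(\chi\sum_G\mathbf 1_G^T(A-p\mathbf 1\mathbf 1^T)\mathbf 1_G/|G|\big)$. By the norm bound, every event $\mathcal E$ determined by the counts therefore satisfies

$$\mathbb P(\mathcal E)\le e^{C|r-p|\sqrt N}\,\mathbb P_0(\mathcal E)+e^{-4N}. \tag{6}$$

The last term stays exponentially small when summed over all $16^N$ tuples, and we omit it below.

### Location of nearly fixed states

Let $\pi(x)=\mathbb P_0(F_k(x)=1)$. Call $x$ *balanced* if $\pi(x)$ and both population activities lie in $[m/2,(1+m)/2]$. Under $\mathbb P_0$, the variable $h_k-\theta$ has mean $u$ and variance $O(N)$. By Chebyshev's inequality, balanced states have $|u|\le C\sqrt N$.

If both activities lie within $s\ge N^{-1/2}$ of $\pi$, then

$$|\pi-m|\le Cs. \tag{7}$$

Indeed, $u=|\bar J|(m-\pi)+O(sN)$. If $\pi>m+Cs$ with $C$ large, then $u$ lies below a large negative multiple of $\sqrt N$, and Chebyshev's inequality gives the contradiction $\pi<m$. The other sign is symmetric.

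Fix a type, and let $\xi$ be a vector of independent Bernoulli($\pi$) variables. Under $\mathbb P_0$, the expected number of states of this type with $U\le\delta N$ equals the expected number of them within distance $\delta N$ of $\xi$. This is at most $e^{\mathcal H(\delta)N}$ times the probability that both population counts of $\xi$ are within $\delta N$ of those of the type. Hoeffding's inequality, (6) and (7) give a constant $\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$, whp

$$\mathcal Y=\{x:U(x)\le\delta N\}\ \text{ consists of balanced states, and }\ |\mathcal Y|\le e^{2\mathcal H(\delta)N}. \tag{8}$$

Call a type *central* if both activities are within $N^{-0.2}$ of $\pi$. For any constant $M$, the same count shows that the expected number of noncentral states with $U\le M$ is at most $e^{-cN^{0.6}}$.

Call a set $T\subset I$ *regular* if $|T|$ is within $N^{0.9}$ of $mN_I$, and every unit receives within $N^{0.9}$ of $mK_I$ inputs from $T$. Whp the active inhibitory units of every fixed point form a regular set. To see this, fix a central type and a unit. Under $\mathbb P_0$, that unit violates the input condition with probability at most $e^{-cN^{0.8}}$. The probabilities that all other units are stable sum to at most two over the type. Now apply (6).

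### Expected number of fixed points

For central types, (7) and the Gaussian approximation of Appendix A give $\pi\to m$ and $u/\sigma\to z$. For $k\in G$, Gaussian integration by parts yields

$$\mathrm{Cov}_0(F_k,Y_{kG})=S\,\mathrm{Cov}_0(h_k,Y_{kG})+o(\sqrt N),$$

where $\mathrm{Cov}_0(h_k,Y_{kG})=|G|\,p(1-p)J_k(x_k-m+o(1))$. Hence, by (5),

$$\mathbb P(F_k(x)=1)=\pi+b_k(x_k-m)+o(N^{-1/2}),\qquad b_k=(r-p)SJ_k. \tag{9}$$

Relative to $\mathbb P_0$, and up to $o(N^{-1/2})$, the logarithm of the probability of being stable changes by $b_k(1-m)/m$ for an active unit. For an inactive unit it changes by $b_km/(1-m)$. The average over a population is $b_k$. The expected number of fixed points with $|x|_E$ and $|x|_I$ active units is therefore

$$\mathrm{Bin}(|x|_E;N_E,\pi)\,\mathrm{Bin}(|x|_I;N_I,\pi)\,e^{\Lambda+o(\sqrt N)},\qquad \Lambda=\sum_kb_k=(1-r/p)|w|, \tag{10}$$

where Bin denotes a binomial probability. In words, an inhibitory unit that does not inhibit itself is slightly more likely than others to keep its state. An excitatory unit shows the opposite effect, and inhibition wins.

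There are three cases.

* **$r<p$.** Markov's inequality gives $\ln Z\le\Lambda+o(\sqrt N)$ whp. Appendices C and D prove the matching lower bound.
* **$r>p$.** Here $\Lambda\le-c\sqrt N$. Allowing at most $M$ unstable units multiplies (10) by a polynomial, since each output has probability bounded away from zero. For every constant $M$, whp all states have $U>M$.
* **$r=p$.** The exponential factor in (10) is exactly one. Put $\eta=N^{-0.4}$. Types with an activity farther than $\eta$ from $\pi$ contribute at most $e^{-cN^{0.2}}$. For the others, (7) leaves $O(\eta N)$ values of $|x|_E$. Appendix A gives $u=z\sigma+O(\eta\sqrt N)$, which leaves $O(\eta\sqrt N)$ values of $|x|_I$ for each. Every term is $O(1/N)$, so $\mathbb EZ=O(N^{-0.3})$ and whp there is no fixed point.

## IV. Rigidity of states with quiet excitation

A fluctuating attractor might conceivably keep its excitatory units stable while its inhibitory units move. The excitatory majority rules this out.

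For an integer $1\le\Delta\le N/20$, call a quadruple $(x,x',x^+,x^-)$ *$\Delta$-blocked* if:

* all four states are within distance $\Delta$ of $x$;
* each has at most $\Delta$ unstable excitatory units;
* $x^+$ has at most $\Delta$ unstable active inhibitory units;
* $x^-$ has at most $\Delta$ unstable inactive inhibitory units.

Let $\beta$ be the $\mathbb P_0$-probability that the four outputs of a unit are not all equal. Put $\Xi(\Delta)=|r-p|\sqrt N+\Delta\ln(N/\Delta)$.

**Lemma 1.** *Whp, for all $\Delta$, every $\Delta$-blocked quadruple satisfies $U(x)+N\beta\le C\,\Xi(\Delta)$.*

*Proof.* Choose a set $X$ of $9\Delta$ units that contains all disagreements among the states and all unstable units listed above. There are at most $e^{C\Delta\ln(N/\Delta)}$ choices of the type, of $X$, and of the values on $X$. Fix one choice.

Outside $X$, the four states have a common value $x_k$. Let $V$ count the units outside $X$ whose four outputs disagree. Choose $\lambda>1$ with $2\lambda-1<\gamma$. We weight each quadruple by $\lambda^V$, take its $\mathbb P_0$-expectation, and sum over the common values. The output law is fixed by the type, so extending the sum to all common values gives an upper bound that factorizes over units.

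An excitatory unit needs all four outputs to equal $x_k$. Its factor is $1-\beta$.

An inhibitory unit needs $F_k(x^+)=1$ if $x_k=1$, and $F_k(x^-)=0$ if $x_k=0$. If its outputs agree, exactly one value of $x_k$ is allowed. Otherwise at most two are. Its factor is at most $1-\beta+2\lambda\beta$.

The weighted sum is thus at most

$$(1-\beta)^{N_E-9\Delta}\,\big(1+(2\lambda-1)\beta\big)^{N_I}\le e^{9\Delta-c\beta N}. \tag{11}$$

Since $\Xi\ge\ln N$, Markov's inequality, (6) and a union bound give $V+N\beta\le C\Xi(\Delta)$ whp. A unit outside $X$ whose outputs agree is stable in $x$, so $U(x)\le V+9\Delta$. ∎

Hard thresholds are very sensitive to small changes of state [1]. Appendix B proves that, for balanced $x$ and a constant $\varepsilon_0>0$,

$$\mathbb P_0\big(F_k(x)\ne F_k(x')\big)\ge c\sqrt{d(x,x')/N}\qquad\text{if }d(x,x')\le\varepsilon_0N. \tag{12}$$

If $\Delta/N$ is below a small constant, Lemma 1 and (8) show that $x$ is balanced. Every such blocked quadruple then obeys

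$$\sqrt{N\,d(x,x')}\le C\,\Xi(\Delta). \tag{13}$$

Suppose that two states $x,y$ at distance $d\ge1$ both have $U\le3d$. Then $(x,y,x,x)$ is $3d$-blocked. For $d\le\varepsilon N$ with $\varepsilon$ small, the term $d\ln(N/d)$ in (13) is absorbed by $\sqrt{Nd}$. With $D_1=C(r-p)^2$ we obtain

$$D_1<d(x,y)\le\varepsilon N\quad\Longrightarrow\quad\max\{U(x),U(y)\}>3\,d(x,y). \tag{14}$$

## V. Steering the network by avalanches

A *sweep* of a set $B$ updates each unit of $B$ once and no other unit. For every $B$, a unit time interval realizes a sweep of $B$ with probability $e^{-N}$. We choose each set after seeing the result of the preceding sweep. All conclusions hold for every order of updates within the sweeps.

Let $\ell=\lceil N^{0.7}\rceil$. By (4), fewer than $\ell$ units have output zero when $u\ge\ell$, and only $O(1)$ do when $u\ge cN$. These statements, and the three operations below, also hold with zero and one exchanged and the sign of $u$ reversed.

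Call a state *calm* if it has fewer than $\ell$ unstable excitatory units, and at least $2\ell$ excitatory units of each value. Calm states have $|u|<\ell$.

**Avalanche.** Let $B$ be a set of inactive excitatory units, at least $\ell/2$ of which are unstable. By (4), $u\ge-N^{2/3}$. Inputs only rise during a sweep of $B$, so its unstable members become active and the drive exceeds $N^{2/3}$. A second sweep, of the members still inactive, leaves fewer than $\ell$ of them inactive.

**Inhibitory sweep.** A sweep of a set $B$ of active inhibitory units, started at drive $u$, switches off

$$\min\{|B|,\,(-u)_+/(pg)\}+O(\ell) \tag{15}$$

units, and the members that stay active are stable at the end. Indeed, inputs only rise, so outputs equal to one remain so. If more than $\ell$ members stay active, the final drive exceeds $-\ell$. Once the drive reaches $\ell$, fewer than $\ell$ further units can switch off.

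**Reversal.** Suppose that at most $2\ell$ excitatory units are active and all active inhibitory units are stable. We claim that an avalanche can activate all but $\ell$ excitatory units.

Put $\kappa=N_E/g<N_I$, so that

$$u(x)=pg\,\big[\,|x|_E/g-|x|_I+m(N_I-\kappa)\big]+O(\sqrt N). \tag{16}$$

Define $c_1$ by $c_1N=\frac12\min(m,1-m)(N_I-\kappa)$. If fewer than $c_1N$ inhibitory units are active, then $u\ge cN$ and the claim follows from (4). Otherwise it follows from part (i) of the next lemma.

**Lemma 2.** *Whp the following hold for every state $x$.*

*(i) Let $b\in\{0,1\}$. Suppose at most $2\ell$ excitatory units have value $b$, at least $c_1N$ inhibitory units have value $b$, and all inhibitory units of value $b$ are stable. Then more than $3\ell$ excitatory units have output $b$.*

*(ii) Suppose the hypotheses of (i) hold with $b=1$, no excitatory unit is active, and $x\le y$ coordinatewise for a fixed point $y$. Then more than $3\ell$ excitatory units have $F_k(x)=y_k=1$.*

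*Proof.* We count violations as in Lemma 1. Fix the type, a set of $5\ell$ excitatory units containing all exceptions, and the values on that set. There are $e^{o(N)}$ choices. Give each inhibitory unit with $x_k=b$ a weight $\lambda\in(1,\gamma)$.

For (i), let $\beta=\mathbb P_0(F_k(x)=b)$. Each remaining excitatory unit contributes $1-\beta$, and each inhibitory unit contributes $1+\lambda\beta$.

For (ii), let $\beta=\mathbb P_0(F_k(x)=F_k(y)=1)$, and sum over $y_k$ subject to $F_k(y)=y_k$. An excitatory unit again contributes $1-\beta$. An inhibitory unit contributes $1$ for $x_k=0$ and $\lambda\beta$ for $x_k=1$.

In both cases $(1-\beta)^{N_E-5\ell}(1+\lambda\beta)^{N_I}\le1$. By (6), the expected number of violations is at most $e^{o(N)}\lambda^{-c_1N}$. ∎

**Lemma 3.** *Whp, from every state that is not calm, a bounded number of sweeps leads to any prescribed state of either of two kinds: a state whose active units form a regular set $T\subset I$, or a fixed point.*

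*Proof.* If the target is a fixed point $y$, let $T$ be its set of active inhibitory units, which is regular by Section III.

After at most one avalanche, all but $2\ell$ excitatory units have the same value. Repeat the following round, entering it at step 3 if that value is one.

1. Sweep the active inhibitory units outside $T$, then those in $T$.
2. Reverse the excitatory population, making it active.
3. Sweep the inactive inhibitory units in $T$, then those outside $T$.
4. Reverse the excitatory population, making it inactive.

The counts in this paragraph hold up to $o(N)$. After the first complete round, (15) and (16) show that the number of active inhibitory units alternates between $|T|+(1-m)\kappa$ and $|T|-m\kappa$. Suppose that $e$ units of $T$ are inactive at the end of a round. Then $e+(1-m)\kappa$ inhibitory units outside $T$ are active. Step 1 switches off $\kappa$ units and leaves $\max(e,m\kappa)$ inactive in $T$. Step 3 switches on $\kappa$ units and leaves $(e-\kappa)_+$ inactive in $T$.

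After $\lceil g/\gamma\rceil$ further rounds, therefore, all but $o(N)$ units of $T$ are active and only $o(N)$ excitatory units are active. In any such state, *every* unit has

$$h_k\le-gmK_I+o(N)=\theta-mK_E+o(N)<\theta. \tag{17}$$

One sweep can thus switch off all units outside $T$, together with any prescribed $o(N)$ units of $T$.

*Targets of the first kind.* Switch off all units outside $T$, and perform steps 1 and 2. While only inhibitory units of $T$ are active, every unit now has $h_k\ge K_E-gmK_I-o(N)>\theta$. Step 3 therefore activates all of $T$. Perform step 4, and use (17) to switch off everything else.

*Fixed points.* Choose $R\subset T$ of size $\lceil\sqrt N\rceil$ from which every unit receives at least $c\sqrt N$ inputs. A random subset has this property, by regularity and Hoeffding's inequality. Switch off $R$ and all units outside $T$, and then sweep the active inhibitory units. By (15) and (16), the resulting state satisfies the hypotheses of Lemma 2(ii) and has $u=o(N)$.

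Let $B$ be the set of excitatory units active in $y$. An avalanche within $B$ activates all but $\ell$ of them and gives $u\ge cN$. A further sweep of the inactive members leaves only $O(1)$ inactive. Since $R$ is still off, every unit now has

$$h_k\ge h_k(y)-O(1)+c\sqrt N>h_k(y),$$

so one more sweep completes $B$. Finally, sweep the inactive units of $T$. Throughout this sweep $h_k\ge h_k(y)$, so all of them become active. The state is now $y$. ∎

## VI. Freezing and the lifetime of fluctuations

Let $r<p$, so that fixed points exist whp.

**Proof of (a).** By Lemma 3, an attractor that contains a state which is not calm contains a fixed point. It then consists of that point alone.

Consider instead an attractor of calm states with diameter $D'\ge1$. It is connected by single flips, so it contains states $x,x'$ at distance $d=\min(D',\ell)$. Obtain $x^+$ from $x$ by sweeping the active inhibitory units, and $x^-$ by sweeping the inactive ones. Both belong to the attractor. All active inhibitory units of $x^+$ are stable, as are all inactive inhibitory units of $x^-$.

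The quadruple $(x,x',x^+,x^-)$ is $\lceil Cd\rceil$-blocked, for the following reasons.

* If $D'>\ell$, calmness bounds the number of unstable excitatory units by $\ell$. It also bounds the drives, which gives $d(x,x^\pm)\le2\ell/(pg)$.
* If $D'\le\ell$, all distances are at most $D'$. One sweep flips all unstable excitatory units of a given value, so each state has at most $2D'$ unstable excitatory units.

Now (13) gives $\sqrt{Nd}\le C(\sqrt N+d\ln N)$. Since $d\le\ell$, this forces $d\le D$ for a constant $D$, and hence $D'\le D$.

The covariance bounds follow from

$$\sum_k[c_{kk}(0)-c_{kk}(t)]=\tfrac12\,\mathbb E\big[d(\mathbf n(0),\mathbf n(t))\,\big|\,A\big],$$

and from the fact that $\sum_kc_{kk}(0)$ is half the mean distance between two independent samples. The count of fixed points is established in Section III and Appendices C and D. ∎

**Proof of (b).** Let $U(x)>N^{3/4}$. Suppose that $x$ is calm and that each of the two inhibitory sweeps above has a calm outcome for some order. Then $(x,x,x^+,x^-)$ is $\lceil C\ell\rceil$-blocked, and Lemma 1 gives the contradiction $U(x)\le C\ell\ln N$.

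Thus either $x$ is not calm, or one of these sweeps leads to a state that is not calm, whatever its order. By Lemma 3 there is a constant $s$ such that a fixed point is reached within time $s$ with probability at least $e^{-sN}$. By the strong Markov property, the expected total time with $U>N^{3/4}$ is at most $se^{sN}$.

For the lower bound, choose $\varepsilon$ in (14) small, and then $\delta$ much smaller. A given balanced state belongs to $\mathcal Y$ with $\mathbb P_0$-probability at most

$$e^{\mathcal H(\delta)N}\big(1-\tfrac12\min(m,1-m)\big)^N.$$

The ball of radius $\varepsilon N$ around the initial state has at most $e^{\mathcal H(\varepsilon)N}$ points. By (6) and (8), whp it does not meet $\mathcal Y$.

Fix $y\in\mathcal Y$. By (14), a state at distance $j\in[\delta N,\varepsilon N]$ from $y$ has more than $3j$ unstable units, and at most $j$ of their flips lead toward $y$. Thus $2^{-j}$ is a supermartingale for the jump chain in this shell. Each entry from outside crosses the shell with probability at most $4\cdot2^{-(\varepsilon-\delta)N}$.

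The expected number of jumps up to time $t$ is at most $Nt$. The probability of reaching $\mathcal Y$ by then is therefore at most

$$4Nt\,e^{2\mathcal H(\delta)N}\,2^{-(\varepsilon-\delta)N}.$$

This tends to zero for $t=e^{cN}$ with $c$ small. ∎

## VII. Self-connections restore stationary fluctuations

**Proof of (c).** Let $r\ge p$. By Section III, whp all states have $U>3D_1$. For $r=p$ this is just the absence of fixed points, since then $D_1=0$.

Take $x\in\mathcal Y$, and let $y$ minimize $U$ in the ball of radius $\varepsilon N$ around $x$. By (14), $d(x,y)\le\delta N$. For $\delta\le\varepsilon/2$, the state $y$ therefore minimizes $U$ in its own ball of radius $\varepsilon N/2$. Every state at distance $j\le\varepsilon N/2$ from $y$ then has $U\ge3j+1$. This follows from (14) if $j>D_1$, and from $U>3D_1$ otherwise.

Let $\nu$ be a stationary distribution, and let $\nu_j$ be its mass at distance $j$ from $y$. The fluxes between neighboring spheres balance, so

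$$(2j+1)\,\nu_j\le(j+1)\,\nu_{j+1}. \tag{18}$$

It follows that $\nu(x)\le(2/3)^{(\varepsilon/2-\delta)N-2}$. By (8), $\nu(\mathcal Y)\le e^{-cN}$ for small $\delta$.

In particular, every attractor contains a state with $U>\delta N$. By the first paragraph of the proof of (b), which holds for all $r$, it contains a state that is not calm. A set $T$ of $\lfloor mN_I\rfloor$ inhibitory units chosen in advance is regular whp. By Lemma 3, every attractor contains the state with active set $T$. Hence there is only one attractor. ∎

## VIII. Discussion

The fluctuating solution of Ref. [4] has variances $m_k(1-m_k)$ of order one and covariance functions that decay to zero. In such a description, $\sum_k[c_{kk}(0)-c_{kk}(t)]$ grows to order $N$. Under (2) with $r<p$, this sum is bounded in every true stationary state. The discrepancy cannot be removed by keeping more cumulants. A theory of fluctuations for these networks must restrict the time window, and the longest possible window is $e^{\Theta(N)}$.

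The result does not conflict with the simulations of Ref. [4]. They use $625$ units, for which $|w|$ is of order one, and finite observation times. Their description does not specify whether self-connections were allowed. Our theorem is asymptotic, and it neither proves nor disproves the accuracy of the closure during the transient or for $r\ge p$. It also does not apply to networks with fluctuating external input, such as those of Ref. [3].

Negative feedback stabilizes the population activity and suppresses correlations [1, 3]. Equation (10) gives it a further role. Without self-connections, the same eigenvalue $w$ counts the states in which the network can stop, through $\ln Z\sim|w|$.

For centered, fully asymmetric couplings, the mean number of fixed points is of order one [8, 9]. Marcus et al. [10] compute moments of this number in sparse Boolean networks. The closest rigorous results concern purely inhibitory rules. Dense random directed graphs have kernels, which are fixed points of the rule that one active input silences a unit [11]. Anastos et al. [12] use the second moment method to find states of the minority rule with $o(N)$ unstable units, and they note an overlap gap akin to (14). These works do not determine the attractors of the asynchronous dynamics. Reachability of equilibria is known for random games with independent payoffs [13], whereas here all $N2^N$ outputs derive from one matrix. Lemmas 1–3 supply the missing control over all states.

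Several questions remain open. We do not exclude attractors of bounded, nonzero diameter, and we do not identify the constant in the exponent of the lifetime. The excitatory majority is used in Lemmas 1 and 2, and we do not know whether it is necessary. Sparse networks and weights that depend on the receiving population are not covered.

## IX. Appendix

### A. Standard estimates

We use Hoeffding's inequality [14]: a sum of $n$ variables in an interval of length one, independent or sampled without replacement, deviates from its mean by $s$ or more with probability at most $2e^{-2s^2/n}$.

*Norm bound.* Under $\mathbb P_0$, the entries of a row are negatively associated [15]. The exponential moment of a linear form with coefficients of one sign is therefore at most its value for independent entries. Splitting $v$ by sign and applying the Cauchy–Schwarz inequality gives

$$\mathbb E_0\exp\sum_jv_j(a_{kj}-p)\le e^{\|v\|^2/4}.$$

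For unit vectors $v,v'$, the form $v^T(A-p\mathbf 1\mathbf 1^T)v'$ thus exceeds $s$ with probability at most $e^{-s^2}$. Using $1/4$-nets, the norm exceeds $L\sqrt N$ with probability at most $81^Ne^{-L^2N/4}$. Since $d\mathbb P/d\mathbb P_0\le C^N$, a large $L$ gives the bound of Section III.

*Gaussian approximation.* Under $\mathbb P_0$, the cell counts of a row form two independent multivariate hypergeometric vectors. Suppose all cells have size at least $cN$. For deviations up to $\sqrt N\ln N$, Stirling's formula gives the Gaussian density with relative error $O(N^{-1/2}\ln^3N)$. Larger deviations have superpolynomially small probability.

Comparing sums with integrals, the probability of an intersection of at most two half-spaces equals its Gaussian value up to $O(\eta)$, where $\eta=N^{-0.4}$. The same holds for the expectation of its indicator times a centered count divided by $\sqrt N$. Without the lower bound on cell sizes, the Gaussian limit still holds along subsequences, because cells of size $o(N)$ contribute variance $o(N)$.

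### B. Sensitivity of a threshold unit

We prove (12) for $d=d(x,x')\ge1$. For $d$ above a constant, we also allow the threshold applied to $x'$ to be $\theta-s$ with any real $s$.

Let $V=h_k(x')-h_k(x)+s$. It is determined by the counts in the at most four cells on which the states differ. We claim that, with probability at least $c$, these counts are within $C\sqrt d$ of their means and $|V|\ge\max(1,c\sqrt d)$.

For large $d$, the first condition has probability at least $3/4$ by Chebyshev's inequality. Given the other three counts, the count in the largest cell is hypergeometric with variance at least $cd$, so its point probabilities are $O(d^{-1/2})$. Successive values change $V$ by at least one. The second condition thus has probability at least $3/4$ for small $c$. For bounded $d$ and $s=0$, use the event that exactly one of the differing units is an input.

Condition on such counts. Condition further on the number of inputs from inhibitory units active in both states, which is within $C\sqrt N$ of its unconditional mean with probability at least $1/2$. Let $Y$ count the inputs from excitatory units active in both states. Since $x$ is balanced and $\varepsilon_0$ is small, $Y$ is hypergeometric with variance of order $N$, and

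$$h_k(x)-\theta=Y-\mathbb EY+O(\sqrt N).$$

By Stirling's formula, each integer within $O(\sqrt N)$ of $\mathbb EY$ has probability at least $c/\sqrt N$. The two outputs differ when $h_k(x)-\theta$ lies in a half-open interval of length $|V|$ with one endpoint at zero. At least $c\sqrt d$ such integers have this property, which proves (12).

### C. Second moment of the number of fixed points

Let $r<p$. Let $\mathcal X$ consist of the states with $|x|_E=\lfloor mN_E\rfloor$ and with one value of $|x|_I$, chosen so that $u=z\sigma+O(1)$. Their activities are $m+O(N^{-1/2})$, and $\pi=m+O(\eta)$. The binomial factors in (10) are at least $e^{-CN\eta^2}$. The number $Z_*$ of fixed points in $\mathcal X$ therefore has mean $e^{\Lambda+o(\sqrt N)}$.

For $x,y\in\mathcal X$ and $\alpha\in\{E,I\}$, define

$$\hat x_k=\frac{x_k-m}{\sqrt{m(1-m)}},\qquad q_\alpha=\frac1{N_\alpha}\sum_{k\in\alpha}\hat x_k\hat y_k,\qquad q=\max_\alpha|q_\alpha|,$$

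$$\xi_k(x)=\frac{\mathbf 1\{F_k(x)=x_k\}}{\mathbb P(F_k(x)=x_k)},\qquad\psi_k(x,y)=\mathbb E\,\xi_k(x)\xi_k(y)-1.$$

The variables $\xi_k$ are uniformly bounded.

Under $\mathbb P_0$, the inputs in states $x$ and $y$ have correlation $\rho=\omega q_E+(1-\omega)q_I+O(N^{-1/2})$, where $\omega=\gamma/(\gamma+g^2)$. Let $\Gamma(\rho)$ be the correlation of $H(z+G_1)$ and $H(z+G_2)$ for standard Gaussians with correlation $\rho$. The Hermite expansion gives $\Gamma(\rho)=\sum_{n\ge1}t_n\rho^n$ with $t_n\ge0$ and $\sum t_n=1$. Since a step function is not linear, $t_1<1$. Hence $|\Gamma(\rho)|<|\rho|$ for $0<|\rho|<1$.

*Small overlaps.* Let $q\le q_0$, a small constant, so that all eight cells have size of order $N$. Put

$$t=\frac{\mathrm{Cov}_0(F_k(x),F_k(y))}{m(1-m)}=\Gamma(\rho)+O(\eta).$$

By (5), passing from $\mathbb P_0$ to $\mathbb P$ changes this covariance by

$$\frac{\chi}{|G|}\,\mathbb E_0\big[(F_k(x)-\pi)(F_k(y)-\pi)(Y_{kG}-p|G|)\big]+O(1/N).$$

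This is $O(N^{-1/2}(q+\eta))$. To see it, apply Appendix A and regress the count on the two Gaussian inputs. Then use $\mathbb E[H(z+G_2)-\pi\mid G_1]=O(\eta+|\rho|(1+|G_1|))$ and its mirror image. Consequently,

$$\psi_k=t\,\hat x_k\hat y_k+O(\eta(q+\eta)). \tag{19}$$

Since $\hat x_k^2-1$ is proportional to $\hat x_k$, we have $\sum_k\hat x_k^2\hat y_k^2=N(1+O(q+\eta))$. Expanding the logarithm gives

$$\sum_k\ln(1+\psi_k)=t\sum_\alpha N_\alpha q_\alpha-\tfrac12Nt^2+O\big(Nq^3+N\eta(q+\eta)\big).$$

By Stirling's formula, the fraction of pairs with given overlaps has logarithm $-\frac12\sum_\alpha N_\alpha q_\alpha^2$, with the same error. The two main terms add to $-\frac12\sum_\alpha N_\alpha(q_\alpha-t)^2$. Moreover, $|t|\le t_1q+q^2+C\eta$. For small $q_0$, pairs of one type therefore contribute at most

$$\exp(-cNq^2+CN^{0.2}) \tag{20}$$

to $\mathbb EZ_*^2/(\mathbb EZ_*)^2$.

*Large overlaps.* We show that the expected number of pairs of fixed points in $\mathcal X$ with $q>q_0$ is at most $N^C\,\mathbb EZ_*$. Under $\mathbb P_0$, the expected number of such pairs of one type equals the probability that the array of independent outputs has that type. Fix a small $\varepsilon'>0$.

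If $d(x,y)$ and $d(x,\mathbf 1-y)$ both exceed $\varepsilon'N$, this probability is at most $e^{-cN}$. Otherwise Hoeffding's inequality would give a subsequence on which the cell frequencies of both populations converge to the output law. In the limit $q_E=q_I=\Gamma(\rho)$, and hence $\rho=\Gamma(\rho)$. This forces $\rho\in\{0,1,-1\}$, and our assumptions on $q$ and the two distances exclude all three values.

If $d=d(x,y)\le\varepsilon'N$, then (12) bounds the probability by

$$\binom Nd\big(1-c\sqrt{d/N}\big)^{N-d}\le e^{-c'\sqrt{Nd}}.$$

This outweighs the factor in (6) once $d$ exceeds a constant. Pairs at smaller distance contribute at most $N^C\,\mathbb EZ_*$, since every state has polynomially many such neighbors.

The case $d(x,\mathbf 1-y)\le\varepsilon'N$ is treated in the same way. Since $h_k(y)+h_k(\mathbf 1-y)=\bar J$, the variable $1-F_k(y)$ is the output on $\mathbf 1-y$ with a shifted threshold, and Appendix B applies.

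Combining this with (20), for all integers $0\le j\le N^{0.4}$,

$$\frac1{|\mathcal X|^2}\sum_{x,y\in\mathcal X}(Nq^2)^j\,\mathbb E\prod_k\xi_k(x)\xi_k(y)\le e^{CN^{0.2}}(Cj)^j. \tag{21}$$

Here large overlaps contribute at most $(2N)^jN^C/\mathbb EZ_*=o(1)$.

### D. Existence of fixed points with high probability

We add the constraints one at a time, a method familiar from the Ising perceptron [16]. Expose the rows in an independent, uniformly random order. Let $B_i$ be the set of rows still hidden after $i$ steps, and put

$$\mu_i(x)=|\mathcal X|^{-1}\prod_{k\notin B_i}\xi_k(x),\qquad M_i=\sum_{x\in\mathcal X}\mu_i(x).$$

Then $M_0=1$ and $M_N=Z_*/\mathbb EZ_*$. Brackets $\langle\cdot\rangle_i$ denote averages over independent samples from $\mu_i/M_i$. We show that $M_N\ge e^{-CN^{1/4}}$ whp.

*Overlaps.* For $i<N$, let $Q(x,y)$ be any of

$$\sqrt N\,q_E,\qquad\sqrt N\,q_I,\qquad Q_i=(N-i)^{-1/2}\sum_{k\in B_i}\hat x_k\hat y_k.$$

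Each is an inner product, so $Q^{2j}$ is a positive semidefinite kernel. Given the order, $\mu_i$ is a conditional expectation of $\mu_N$. Jensen's inequality gives

$$\mathbb E\,M_i^2\langle Q^{2j}\rangle_i\le\mathbb E\sum_{x,y}\mu_N(x)\mu_N(y)\,Q^{2j}.$$

The measure $\mu_N$ does not depend on the order. By Hoeffding's inequality, the average of $Q_i^{2j}$ over orders is at most $C^j((Nq^2)^j+j^j)$. Thus (21), Markov's inequality and a union bound give, whp,

$$M_i^2\langle Q^{2j}\rangle_i\le e^{N^{1/4}}(Cj)^j\qquad\text{for all }i<N,\ 1\le j\le N^{0.4}. \tag{22}$$

Set $L_i=N^{1/4}+\max_{i'\le i}\ln(1/M_{i'})$. Stop when (22) fails, when $L_i>N^{1/3}$, or when $i=N$. Before stopping, the choice $j=\lceil L_i\rceil$ gives $\langle Q^{2j}\rangle_i\le(CL_i)^j$. Hence

$$\langle Q^2\rangle_i\le CL_i,\qquad\langle\mathbf 1\{q>q_0\}\rangle_i\le N^{-2}.$$

*Variance of one step.* The ratio $X_i=M_{i+1}/M_i$ is bounded and has conditional mean one. By (19), the Cauchy–Schwarz inequality and $\eta^2\le L_i/N$, its conditional variance satisfies

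$$v_i=\frac1{N-i}\sum_{k\in B_i}\langle\psi_k\rangle_i\le\frac{CL_i}{\sqrt{N(N-i)}}. \tag{23}$$

*No step loses almost everything.* Fix the next index $k$. For a row $a$, define

$$\zeta_a(x)=\frac1\sigma\Big[u+\sum_l(a_l-p)J_l(x_l-m)\Big],$$

$$f_1(a)=\big\langle[(2x_k-1)\zeta_a(x)]_+\big\rangle_i,\qquad f_2(a)=\langle\zeta_a(x)^2\rangle_i^{1/2}.$$

For rows with the prescribed in-degrees, $\zeta_a=(h_k-\theta)/\sigma$. Both functions are convex in $a$. Their squared Lipschitz constants are at most $C\|\Sigma\|/N$, where $\Sigma=\langle\hat x\hat x^T\rangle_i$. This is $O(N^{-1/3})$, because

$$\|\Sigma\|^2\le\operatorname{tr}\Sigma^2\le N^2\langle q^2\rangle_i\le CN^{4/3}.$$

First let the entries $a_l$ be independent Bernoulli($p$) variables. Uniformly in $x$, the variable $\zeta_a(x)$ is then asymptotically normal with mean $z$ and variance one. So $\mathbb Ef_1\ge c$ and $\mathbb Ef_2\le C$.

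Talagrand's inequality [17] states that a convex $K$-Lipschitz function of independent variables in $[0,1]$ deviates from its mean by $s$ with probability at most $Ce^{-cs^2/K^2}$. Thus $f_1\ge c/2$ and $f_2\le2C$, except with probability $Ce^{-cN^{1/3}}$. The true law of the row has density $O(N)$ relative to the independent one, which only multiplies this error by $O(N)$. Outside the exceptional event, the Cauchy–Schwarz inequality gives

$$X_i\ge\langle\mathbf 1\{F_k(x)=x_k\}\rangle_i\ge f_1^2/f_2^2\ge c_0>0.$$

*Summation.* Whp, therefore, every step before stopping obeys

$$-\ln X_i\le-(X_i-1)+C(X_i-1)^2.$$

Since $\sum_{i<N}(N(N-i))^{-1/2}\le2$, the stopped martingales $\sum(X_i-1)$ and $\sum((X_i-1)^2-v_i)$ have variance $O(N^{1/3})$. By Doob's inequality, whp both stay below $N^{1/4}$ in absolute value. Up to and including the stopping step, (23) then yields

$$L_i\le CN^{1/4}+C\sum_{i'<i}\frac{L_{i'}}{\sqrt{N(N-i')}}.$$

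The discrete Gronwall inequality gives $L_i\le C'N^{1/4}<N^{1/3}$. Whp the process therefore runs until $i=N$, and

$$Z\ge e^{-C'N^{1/4}}\,\mathbb EZ_*=e^{\Lambda+o(\sqrt N)}.$$

This completes the proof of the theorem. ∎

## References

1. C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996); Neural Comput. **10**, 1321 (1998).
2. I. Ginzburg and H. Sompolinsky, Phys. Rev. E **50**, 3171 (1994).
3. A. Renart et al., Science **327**, 587 (2010).
4. D. Dahmen, H. Bos and M. Helias, *Correlated fluctuations in strongly-coupled binary networks beyond equilibrium*, arXiv:1512.01073.
5. U. Bastolla and G. Parisi, *Relaxation, closing probabilities and transition from oscillatory to chaotic attractors in asymmetric neural networks*, arXiv:cond-mat/9803224.
6. S. Jahnke, R.-M. Memmesheimer and M. Timme, *How chaotic is the balanced state?*, arXiv:1308.3363.
7. M. Stern, H. Sompolinsky and L. F. Abbott, *Dynamics of random neural networks with bistable units*, arXiv:1409.2535.
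8. H. Gutfreund, J. D. Reger and A. P. Young, J. Phys. A **21**, 2775 (1988).
9. S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco and F. Zamponi, *On the number of limit cycles in asymmetric neural networks*, arXiv:1810.09325.
10. S. Marcus, A. M. Turner, G. Bunin and B. Derrida, *Fixed points of Boolean networks with sparse connections*, arXiv:2603.01008.
11. W. Fernandez de la Vega, *Kernels in random graphs*, Discrete Math. **82**, 213 (1990).
12. M. Anastos, O. Cooley, M. Kang and M. Kwan, *Partitioning problems via random processes*, arXiv:2307.06453.
13. T. Johnston, M. Savery, A. Scott and B. Tarbush, *Game connectivity and adaptive dynamics*, arXiv:2309.10609.
14. W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).
15. K. Joag-Dev and F. Proschan, Ann. Stat. **11**, 286 (1983).
16. W. Perkins and C. Xu, *Frozen 1-RSB structure of the symmetric Ising perceptron*, Proc. STOC (2021).
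17. M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).
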